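# Minimal Forbidden Tournaments of the Distinguishing Feature Model in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which tournaments can arise under the Distinguishing Feature (DF) model, where a comparison is decided by the coordinate in which two embedded items differ most. Parhi and Rajkumar found one tournament, on 8 nodes, that three features cannot produce, and they left the class of realizable tournaments open. We prove that for every fixed dimension $d\ge 3$, the number of minimal forbidden tournaments on at most $n$ nodes is $2^{\Theta(n\log n)}$. Thus no finite list of forbidden tournaments describes the model in any dimension that allows cycles. For $d=3$ we identify the realizable tournaments as the majority relations of three voters. On the algorithmic side, recognition is NP-complete for every fixed $d\ge3$. Using a recent hardness theorem for graph coloring, we also show that it is NP-hard to distinguish dimension at most 6 from dimension above any given constant.

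## 1. Introduction

We consider the expressive power of the DF model of Parhi & Rajkumar (2023). Each item has $d$ hidden features, and the feature with the largest absolute difference decides which of two items is favored. Two features give only transitive preferences, while three give cycles of every length. The main theorem of that paper exhibits an 8-node tournament that is forbidden for $d=3$.

One example leaves open whether the limits of the model come from a few small patterns, and it says nothing about larger $d$. Realizability passes to subtournaments, so each class is described exactly by its *minimal* forbidden tournaments. We determine the order of growth of the logarithm of their number.

**Main Contributions:** Our main result, Theorem 5.3, gives $2^{\Theta(n\log n)}$ minimal forbidden tournaments on at most $n$ nodes, for each fixed $d\geq 3$. The proof is self-contained. It uses a construction of linear size that turns a $d$-dimensional DF embedding into a representation of a prescribed bipartite graph by $d-1$ linear orders.

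We also describe the class for $d=3$ exactly, and we show that a tournament can need polynomially many features although each of its small subtournaments needs at most four.

Finally, we show that fitting the model is NP-complete in every dimension $d\ge3$. Fitting a 6-dimensional instance remains hard when the learner may use any constant number of features.

## 2. Related Work

**Prior work on three voters:** Every tournament on 7 nodes is the majority relation of three voters, and some on 8 nodes are not (Shepardson & Tovey, 2009; Eggermont et al., 2013). Bachmeier et al. (2019) characterize the class through arc partitions, and Chindelevitch & Harutyunyan (2026) study its small obstructions. The closest work is that of Brandt & Frank (2026). They prove that recognition is NP-complete and deduce that there is no finite list of obstructions *unless P = NP*. Our case $d=3$ removes this assumption and gives the growth rate. Their results for more voters concern a different comparison rule from ours.

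**Prior work on partial orders:** Long cycles, or crowns, are the classical obstructions to order dimension two (Baker et al., 1972), and our construction starts from them. Aboulker et al. (2026) study the least number $\mathrm{pod}(T)$ of partial orders whose union is a tournament $T$. Their Lemma 15 is a combinatorial counterpart of the first step of our Lemma A.3. The lower bound in our Theorem 6.2 is the iterated line digraph argument (Harner & Entringer, 1972), used as in their Theorem 13. The new part of that theorem is the 6-dimensional embedding. Gutowski et al. (2026) prove hardness of pod for acyclic digraphs and leave tournaments open.

## 3. Problem Setting and Preliminaries

We write $u\succ v$ when $u$ beats $v$ in a tournament. For vectors, $x>y$ means strict inequality in every coordinate, and $\mathbf 1$ is the all-ones vector.

**Majority Tournaments:** A tournament is *3-majority* if there are three linear orders such that $u\succ v$ exactly when at least two of them rank $u$ above $v$.

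**Ferrers Dimension:** Let $H$ be a bipartite graph with sides $A,B$. An *$r$-representation* of $H$ is a map $\phi:A\cup B\to\mathbb R^r$ such that, for $a\in A$ and $b\in B$,
$$ab\in E(H)\iff \phi(b)>\phi(a).$$
The least such $r$ is the Ferrers dimension of $H$. An $r$-representation exists exactly when the bipartite complement of $H$ is a union of $r$ chain graphs. Deciding this for $r=3$ is NP-complete (Yannakakis, 1982).

## 4. Tournaments of the DF Model

Give each item $u$ an embedding $e_u\in\mathbb R^d$, and put
$$\mu(x)=\max_k x_k+\min_k x_k .$$
With a strictly increasing link function, such as the logistic one, the model favors $u$ over $v$ when $\mu(e_u-e_v)>0$. The embedding *realizes* $T$ if this holds for every arc $u\succ v$. This condition survives small perturbations.

We write $\dim T$ for the least dimension of a realization. It is finite: for each node $v$, take a feature equal to $1$ on $v$, to $0$ on the nodes that $v$ beats, and to $1/2$ elsewhere.

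A tournament is *forbidden in dimension $d$* if $\dim T>d$. It is *minimal* forbidden if no proper subtournament is forbidden. Let $M_d(n)$ count the minimal forbidden tournaments on at most $n$ nodes, up to isomorphism.

**Remark:** We exclude ties between features of opposite sign. If these could be resolved pair by pair, points on the line $x_1+x_2=0$ would give every tournament. Resolving them by a fixed priority on features gives the same classes as our definition, because a slight rescaling of the features enforces that priority.

## 5. Theoretical Aspects of Forbidden Tournaments

We start with a short observation that identifies the class for three features.

**Proposition 5.1.** *A tournament has dimension at most 3 if and only if it is 3-majority.*

By Eggermont et al. (2013), every tournament on at most 7 nodes therefore has dimension at most 3. So the example of Parhi and Rajkumar has the least possible size.

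Next we set up the construction. Let $H$ be a bipartite graph with a linear order on its nodes in which $A$ precedes $B$. In the tournament $T(H)$ the earlier of two nodes wins, except that $b\succ a$ for each edge $ab$. We call these exceptional arcs *upsets*. An *$r$-chart* of a set $X\subseteq A\cup B$ is a map $\phi:X\to\mathbb R^r$ such that

1. $\phi(b)>\phi(a)$ for every edge $ab$ inside $X$;
2. $\phi(u)>\phi(v)$ implies $u\succ v$ in $T(H)$.

Restrictions of charts are charts. In a chart, a later node $v$ beats an earlier node $u$ exactly when $\phi(v)>\phi(u)$.

For a tournament $F$, let $F\langle H\rangle$ consist of one copy of $T(H)$ for each node $s$ of $F$, with nodes written $(s,u)$. For $s\ne t$, the pair $(s,u),(t,v)$ is oriented as $s,t$ are in $F$ if $u,v$ lie on the same side. Otherwise the node on side $A$ wins.

**Theorem 5.2.** *For every $d\ge3$ there is a tournament $F_d$ with the following property. Given a connected ordered bipartite graph $H$ with at least one edge, one can add at most six nodes to $F_d\langle H\rangle$, in polynomial time, to obtain a tournament $W_d(H)$ such that:*

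*(a) if $\dim W_d(H)\le d$, then $H$ has a $(d-1)$-representation;*

*(b) every subtournament of $W_d(H)$ that meets each copy of $T(H)$ in a set with a $(d-1)$-chart has dimension at most $d$.*

Applying this to long cycles gives our main result.

**Theorem 5.3.** *For every $d\ge3$ there are constants $c_d,C_d>0$ such that, for all sufficiently large $n$,*
$$n^{c_dn}\le M_d(n)\le n^{C_dn}.$$
*In particular, the DF model has a finite list of minimal forbidden tournaments if and only if $d\le2$.*

**Remark:** Our $c_d$ is small and decreases quickly with $d$. For $d=3$, a gadget of Brandt & Frank (2026) can replace ours and gives $n^{(1-o(1))n}\le M_3(n)\le n^{(2+o(1))n}$. The deduction follows the proof of the theorem.

Small subtournaments do not determine the dimension even approximately.

**Theorem 5.4.** *For every $k\ge3$ and all sufficiently large $n$, there is an $n$-node tournament of dimension greater than $n^{1/k}$ in which every subtournament on at most $k$ nodes has dimension at most 4.*

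## 6. Hardness of Learning under the DF Model

We now give the learner the favored item of every pair, without noise, and ask for an embedding that agrees with these data.

**Theorem 6.1.** *For every fixed $d\ge3$, deciding whether $\dim T\le d$ is NP-complete.*

The case $d=3$ is the theorem of Brandt and Frank read through Proposition 5.1. The cases $d\geq4$ come from Theorem 5.2 and do not use their work. Our last result shows that extra features do not remove the difficulty.

**Theorem 6.2.** *From a graph $G$ one can construct in polynomial time a tournament $L(G)$ such that:*

*(a) if $\chi(G)\le3$, then $\dim L(G)\le6$;*

*(b) if the arcs of $L(G)$ are a union of $d$ strict partial orders, and in particular if $\dim L(G)\le d$, then $\chi(G)\le 2^{2^d}$.*

In a recent preprint, Fei et al. (2026, Corollary 1.7) prove that for each $q\ge3$ it is NP-hard to distinguish $\chi(G)\le3$ from $\chi(G)>q$. Taking $q=2^{2^d}$ gives the following, which is our only use of their result.

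**Corollary 6.3.** *For every fixed $d\ge6$, it is NP-hard to distinguish $\dim T\le6$ from $\dim T>d$. The same holds for $\mathrm{pod}(T)$. Unless P = NP, neither parameter has a polynomial-time constant-factor approximation.*

## 7. Conclusion

In every dimension that allows cycles, the DF model has $2^{\Theta(n\log n)}$ minimal forbidden tournaments on at most $n$ nodes, and its recognition problem is NP-complete. We have not determined the best constants in Theorem 5.3. We also do not know whether the 4 in Theorem 5.4 or the 6 in Corollary 6.3 can be lowered.

## A. Appendix

### Auxiliary Lemmas

Consider a realization in $\mathbb R^d$ with $d\ge2$. The *color* of an arc $u\succ v$ is the least index at which $e_u-e_v$ is maximal. Define strict partial orders $>_1,\dots,>_d$ by
$$u>_kv\iff e_{uk}+e_{uj}>e_{vk}+e_{vj}\quad\text{for all }j\ne k .$$
Put $p=(-1,\dots,-1,1)\in\mathbb R^d$ and $\pi(x)=(x_1+x_d,\dots,x_{d-1}+x_d)$, so that $\pi(p)=0$.

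**Lemma A.1.**

*(a) An arc $u\succ v$ of color $k$ satisfies $u>_kv$. Conversely, $u>_kv$ implies $u\succ v$.*

*(b) Deleting coordinates that are not the color of any arc preserves the realization. So does appending a coordinate whose absolute difference on each pair $u,v$ is less than $\|e_u-e_v\|_\infty$.*

*(c) If $t\ge\|x\|_\infty$, then $\mu(x+tp)=\min\pi(x)$.*

*(d) At most $(dn)^{2dn}$ tournaments on $n$ labeled nodes have dimension at most $d$.*

*Proof.* (a) If $x_k=\max x$ and $\mu(x)>0$, then $x_k+x_j\ge\mu(x)>0$ for all $j$. Conversely, suppose $x_k+x_j>0$ for all $j\ne k$. If the minimum is attained at some $j\neq k$, then $\mu(x)\ge x_k+x_j$. If it is attained at $k$, the same inequality holds for every $j\ne k$.

(b) Let $x$ be the difference along an arc. Deletion keeps $\max x$ and does not lower $\min x$. An appended entry $z$ has $|z|<\|x\|_\infty=\max x$, so $\max x+\min(\min x,z)>0$.

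(c) The last entry of $x+tp$ is nonnegative and the others are nonpositive. Hence $\mu(x+tp)=(x_d+t)+(\min_{j<d}x_j-t)$.

(d) By (b), we may append zero coordinates to reach dimension exactly $d$. By (a), the tournament is constant on each region of an arrangement of $h=\binom n2\binom d2$ hyperplanes in $\mathbb R^{dn}$, and every realization can be perturbed into a region. There are at most $\sum_{i\le dn}\binom hi\le(h+1)^{dn}\le(dn)^{2dn}$ regions. ∎

Let $T[T']$ be obtained by replacing each node of $T$ with a copy of $T'$, orienting arcs between copies as in $T$. Put $T^1=T$ and $T^q=T[T^{q-1}]$. The Ramsey property below is standard.

**Lemma A.2.** *We have $\dim T^q=\dim T$. In every partition of the nodes of $T^q$ into $q$ classes, some class contains a copy of $T$.*

*Proof.* If $f,g$ realize $T,T'$ in the same dimension, then $f_s+\varepsilon g_u$ realizes $T[T']$ for small $\varepsilon>0$. This gives the first claim. For the second, if class $q$ meets every substituted copy of $T^{q-1}$, choose one of its nodes in each. Otherwise some copy is split into $q-1$ classes, and induction applies. ∎

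**Lemma A.3.** *Let $d\ge3$ and $\dim F\le d-1$. For each node $s$ of $F$, let $X_s\subseteq A\cup B$ have a $(d-1)$-chart. Then the subtournament of $F\langle H\rangle$ on $\{(s,u):u\in X_s\}$ has dimension at most $d$.*

*Proof.* First consider one copy, with chart $\phi$. Let $\rho(u)$ be the position of $u$ in the order of $H$. Choose $\delta>0$ small and then $K$ large, and set
$$g^s_u=(\phi(u)-\delta\rho(u)\mathbf 1,\ 0)+K\rho(u)p .$$
For $v$ later than $u$, Lemma A.1(c) gives
$$\mu(g^s_v-g^s_u)=\min\pi(g^s_v-g^s_u)=\min(\phi(v)-\phi(u))-\delta(\rho(v)-\rho(u)).\tag{1}$$
This is positive if $\phi(v)>\phi(u)$ and negative otherwise. So $g^s$ realizes $T(H)$ on $X_s$.

Next realize $F$ by points $f_s\in\mathbb R^{d-1}$, perturbed so that no difference of two of them is a multiple of $\mathbf 1$. Let $h_s=(f_s,-\bar f_s)$, where $\bar f_s$ is the mean of the entries of $f_s$. The mean of a nonconstant vector is smaller in absolute value than its sup norm, so $h$ realizes $F$ by Lemma A.1(b). For $s\ne t$, the vector $\pi(h_s-h_t)$ is nonzero and has sum zero. It therefore has a negative entry.

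Choose $\varepsilon>0$ small and then $K'$ large, and put
$$e_{(s,a)}=h_s+\varepsilon g^s_a,\qquad e_{(s,b)}=h_s+\varepsilon g^s_b+K'p\qquad(a\in A,\ b\in B).$$
Pairs on the same side are oriented correctly, by $g^s$ within a copy and by $h$ between copies. For opposite sides, Lemma A.1(c) gives
$$\mu(e_{(s,b)}-e_{(t,a)})=\min\pi\big(h_s-h_t+\varepsilon(g^s_b-g^t_a)\big).$$
For $s\ne t$ this is negative, as required. For $s=t$ it has the correct sign by (1). ∎

**Lemma A.4.** *In a realization of $F\langle H\rangle$, let $u,v$ lie on the same side in different copies. If each is incident with an upset of color $k$, then $u>_kv$ fails.*

*Proof.* Suppose $u>_kv$. On side $B$, we have $v>_ka$ for a node $a$ on side $A$ of the copy of $v$, and so $u\succ a$. On side $A$, we have $b>_ku$ for a node $b$ on side $B$ of the copy of $u$, and so $b\succ v$. Both are impossible, since side $A$ beats side $B$ between different copies. ∎

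### Proof of Proposition 5.1

*Proof.* For $x\in\mathbb R^3$, the number $\mu(x)$ is the median of $x_1+x_2$, $x_1+x_3$ and $x_2+x_3$. It is positive exactly when at least two of these sums are. After a small perturbation of a realization, the three sums thus give three linear orders with majority relation $T$. Conversely, the map from $x$ to its three sums is invertible, so any three rankings can be prescribed in this way. ∎

### Proof of Theorem 5.2

*Proof.* In a $d$-dimensional realization of $F\langle H\rangle$, call a node *mixed* if it is incident with upsets of two different colors.

Suppose some copy has no mixed node. As $H$ is connected, all upsets in that copy have one color $k$. By Lemma A.1(a), within this copy $ab$ is an edge exactly when $b>_ka$. So $\phi(u)=(e_{uk}+e_{uj})_{j\ne k}$ is a $(d-1)$-representation of $H$.

For (a), it therefore suffices to construct $W_d(H)$ so that no $d$-dimensional realization has a mixed node in every copy. Given such a realization, select one mixed node in each copy, together with two colors of its upsets. Its *kind* consists of its side and this unordered pair of colors. There are $d(d-1)$ kinds. We derive a contradiction in two cases.

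**Case 1: $d\ge4$.** We first construct a tournament $S_m$ of dimension exactly $m$ for each $m\ge3$. In dimension two, $\mu(x)=x_1+x_2$, so only transitive tournaments occur. By Proposition 5.1, we can take the cyclic triangle for $S_3$.

Let $S_{m+1}=(S_m)^m\langle K_2\rangle$, where $K_2$ is a single edge. Lemmas A.2 and A.3 give $\dim S_{m+1}\le m+1$. Suppose it had an $m$-dimensional realization, and classify the copies by the color of their upset. By Lemma A.2, side $B$ contains a copy of $S_m$ whose nodes are all incident with upsets of one color $k$. By Lemma A.4, none of its arcs has color $k$. Deleting coordinate $k$ gives $\dim S_m\le m-1$, a contradiction.

Now set $F_d=(S_{d-1})^{d(d-1)}$ and $W_d(H)=F_d\langle H\rangle$. Part (b) follows from Lemmas A.2 and A.3.

For (a), Lemma A.2 gives selected nodes of one kind, with colors $k,l$, that induce $S_{d-1}$. By Lemma A.4, no arc among them has color $k$ or $l$. Deleting both coordinates gives $\dim S_{d-1}\le d-2$, a contradiction.

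**Case 2: $d=3$.** Let $F_3$ be the transitive tournament on an array of 253 rows and 7 columns, read row by row. Form $W_3(H)$ by adding nodes $r_1\succ\dots\succ r_6$ in transitive order. The node $r_i$ loses to all nodes of the copies in columns $1,\dots,i$ and beats all nodes of the remaining copies.

For (b), we give three rankings of the subtournament and apply Proposition 5.1.

- Voter 1 lists the copies in column 1, then $r_1$, then the copies in column 2, then $r_2$, and so on. Each copy is consecutive and is sorted by decreasing first chart coordinate.
- Voter 2 lists the copies in the reverse sequence, each sorted by decreasing second chart coordinate. The nodes $r_i$ come last.
- Voter 3 lists $r_1,\dots,r_6$, then side $A$, then side $B$, each side in its transitive order.

Voters 1 and 2 break ties by the order of $H$. Within a copy, both prefer a later node $v$ to an earlier node $u$ exactly when $\phi(v)>\phi(u)$, so the majority is correct. Between copies they disagree, and voter 3 decides correctly. Between $r_i$ and a copy, voters 2 and 3 disagree, and voter 1 decides correctly. Voters 1 and 3 both order the $r_i$ correctly.

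For (a), there are six kinds, so each row has two selected nodes of the same kind. Since $253>2\cdot6\binom72$, three rows share both the pair of columns $i<i'$ and the kind. Rename the colors so that the kind has colors 1 and 2. We obtain six nodes $u_1\succ\dots\succ u_6$ that alternate between columns $i$ and $i'$.

By Lemma A.4, neither $u_t>_1u_{t+1}$ nor $u_t>_2u_{t+1}$ holds, so $u_t>_3u_{t+1}$. For $x=e_{u_t}-e_{u_{t+1}}$, this means
$$x_1+x_3>0,\qquad x_2+x_3>0,\qquad x_1+x_2\le0 .$$
Each of the three sums is thus monotone along $u_1,\dots,u_6$, and its comparison with the same sum at $r_i$ changes at most once. The outcome against $r_i$ is the majority of these three comparisons, so it changes at most three times. By construction it changes five times, a contradiction. ∎

### Proof of Theorem 5.3

We need a padding step. Let $H^+$ be obtained from $H$ by adding $a'$ to $A$ and $b'$ to $B$. Join $a'$ to all old nodes of $B$ and $b'$ to all old nodes of $A$, but do not join $a'$ to $b'$.

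**Lemma A.5.** *Let $r\geq1$. The graph $H^+$ has an $(r+1)$-representation if and only if $H$ has an $r$-representation. If $X$ has an $r$-chart in $H$, then $X\cup\{a',b'\}$ has an $(r+1)$-chart in $H^+$.*

*Proof.* A representation of $H^+$ has a coordinate $j$ with $\phi_j(a')\ge\phi_j(b')$. For all old $a,b$ we then have $\phi_j(b)>\phi_j(a')\ge\phi_j(b')>\phi_j(a)$. Dropping coordinate $j$ leaves a representation of $H$.

Conversely, given a representation or a chart, append the value 0 on side $A$ and the value 3 on side $B$. For large $K$, send $a'$ to $(-K,\dots,-K,2)$ and $b'$ to $(K,\dots,K,1)$. Every old relation $\phi(b)>\phi(a)$ survives, and the new strict dominances are exactly the new edges. ∎

*Proof of the theorem.* **Lower bound.** Fix ordered sides $A,B$, each of size $m\ge3$. Let $Z$ be any of the $m!(m-1)!/2$ Hamiltonian cycles of the complete bipartite graph on these sides. We check two classical facts about $Z$.

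First, $Z$ has no 2-representation. The neighborhoods of the nodes of $B$ are pairwise incomparable. In a 2-representation we could therefore order $B$ with $\phi_1$ strictly increasing and $\phi_2$ strictly decreasing. The neighborhood of each $a\in A$ would be an interval in this order, hence a consecutive pair. But there are $m$ distinct such neighborhoods and only $m-1$ consecutive pairs.

Second, deleting any node leaves a set with a 2-chart. List the remaining path as $v_1,\dots,v_{2m-1}$. Send $v_i$ to $(i,-i)$ if it lies in $A$, and to $(i+\frac32,-i+\frac32)$ if it lies in $B$. The strict dominances are exactly the upsets along the path.

Let $H_Z$ be $Z$ padded $d-3$ times. It is connected, and by Lemma A.5 it has no $(d-1)$-representation. By Theorem 5.2(a), $W_d(H_Z)$ is forbidden. Choose a minimal forbidden subtournament $U_Z$ of it.

By Lemma A.5, deleting any node of $Z$ from $H_Z$ leaves a set with a $(d-1)$-chart. If $U_Z$ missed a node of $Z$ in every copy, Theorem 5.2(b) would realize it. Hence $U_Z$ contains $T(Z)$.

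The tournament $U_Z$ has at most $|F_d|(2m+2d-6)+6$ nodes, and we can keep this at most $n$ with $m=\Omega_d(n)$. A fixed tournament on at most $n$ nodes contains $T(Z)$ for at most $3^n$ cycles $Z$. Indeed, there are at most $3^n$ choices for the images of $A$ and $B$. Their transitive orders determine the labels, and the arcs between them then determine $Z$. Therefore
$$M_d(n)\ge\frac{m!\,(m-1)!}{2\cdot3^n}=n^{\Omega_d(n)} .$$

**Upper bound.** A minimal forbidden tournament is a realizable tournament with one node added. Lemma A.1(d) gives $M_d(n)\le n2^n(dn)^{2dn}$.

Finally, for $d\le2$ the realizable tournaments are the transitive ones, and the cyclic triangle is the only minimal forbidden tournament. ∎

*Proof of the remark.* Lemma 2 of Brandt & Frank (2026), for a partition $(A,B)$ into two blocks, adds seven nodes to a tournament. Their arcs to an old node depend only on its block. The result is 3-majority exactly when the old tournament is the majority relation of three voters, one of whom ranks all of $A$ above all of $B$.

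For $T(Z)$, the other two voters would give a 2-representation, so the extension is forbidden. After any node of $Z$ is deleted, its 2-chart and the order of $Z$ supply such voters. The count above now applies with $m=\lfloor(n-7)/2\rfloor$. For the upper bound, there are at most $(n!)^2$ unlabeled 3-majority tournaments on $n$ nodes, so $M_3(n)\le n2^n(n!)^2$. ∎

### Proof of Theorem 5.4

*Proof.* We use the deletion method of Erdős (1959). On a balanced bipartition of $n$ nodes, keep each edge independently with probability $cn^{-1+1/(k-1)}$, for a small constant $c>0$. The expected number of edges is $\Omega(cn^{k/(k-1)})$. The expected number of cycles of length at most $k$ is $O_k(c^kn^{k/(k-1)})$. Deleting an edge from each such cycle yields a bipartite graph with girth greater than $k$ and $\Omega_k(n^{1+1/(k-1)})$ edges.

Fix an order with $A$ before $B$. The spanning subgraphs $H$ of this graph give $2^{\Omega_k(n^{1+1/(k-1)})}$ distinct tournaments $T(H)$. By Lemma A.1(d), only $2^{O(n^{1+1/k}\log n)}$ tournaments have dimension at most $n^{1/k}$. So some $T(H)$ has larger dimension.

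Any set of at most $k$ nodes induces a forest in $H$. Regard it as a poset with $a<b$ on each edge. Posets whose cover graph is a forest have order dimension at most 3 (Trotter & Moore, 1977), so the set has a 3-chart. Lemma A.3, with $F$ a single node, realizes it in dimension 4. ∎

### Proof of Theorem 6.1

*Proof.* For membership in NP, guess an index $k$ for each arc $u\succ v$. By Lemma A.1(a), it remains to test the linear inequalities $u>_kv$, which takes polynomial time.

Brandt & Frank (2026, Theorem 1) prove that recognizing 3-majority tournaments is NP-complete. With Proposition 5.1, this settles $d=3$.

Let $d\ge4$. By Yannakakis's theorem and Lemma A.5, it is NP-hard to decide whether a bipartite graph $H$ has a $(d-1)$-representation. Add to each side a node adjacent to the whole opposite side, including the other new node. Then keep only one node from each class of nodes with equal neighborhoods. Neither step changes the answer, and the resulting graph is connected. Order $A$ by nondecreasing degree and $B$ by nonincreasing degree.

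Every representation $\phi$ is now a chart. The conditions for opposite sides hold by definition. If $\phi(b)>\phi(b')$, then $N(b)\supsetneq N(b')$, so $b$ precedes and beats $b'$. If $\phi(a)>\phi(a')$, then $N(a)\subsetneq N(a')$, so $a$ precedes and beats $a'$. By Theorem 5.2, $H$ has a $(d-1)$-representation exactly when $\dim W_d(H)\le d$. ∎

### Proof of Theorem 6.2

*Proof.* Number the vertices of $G$ by $1,\dots,N$. The nodes of $L(G)$ are the edges $(s,t)$ of $G$, written with $s<t$. Order them by increasing $t$, and for equal $t$ by decreasing $s$. The earlier node wins, except that $(t,t')\succ(s,t)$ whenever both are nodes. We again call these exceptions upsets.

**Part (a).** Let $\lambda$ be a proper coloring of $G$ with colors $1,2,3$. Name the coordinates of $\mathbb R^6$ as $x_1,x_2,x_3,y_1,y_2,y_3$. Define $P_k$ by
$$x_k=8,\quad y_k=4,\qquad x_j=0,\quad y_j=-8\quad(j\ne k).$$
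Let $Q_k=P_k+\mathbf 1$ and $R=100$, and set
$$e_{(s,t)}=R^tP_{\lambda(t)}+R^sQ_{\lambda(s)} .$$
Let $(s,t)$ precede $(s',t')$, and put $w=e_{(s',t')}-e_{(s,t)}$. We claim that $\mu(w)>0$ if $t=s'$, that $\mu(w)<0$ if $t=t'$, and that $\mu(w)\le0$ otherwise. This suffices: subtracting $\varepsilon t\mathbf 1$ from each $e_{(s,t)}$ lowers $\mu(w)$ by $2\varepsilon(t'-t)$, which gives a realization for small $\varepsilon>0$.

If $t=t'$, then $s>s'$. Since $\mu(Q_k)=2$ and $\|Q_k\|_\infty=9$, we get $\mu(w)\le-2R^s+18R^{s-1}<0$.

Now let $t<t'$ and $k=\lambda(t')$. Then $w=R^{t'}P_k+z$, where
$$z=R^{s'}Q_{\lambda(s')}-R^tP_{\lambda(t)}-R^sQ_{\lambda(s)},\qquad\|z\|_\infty\le26R^{t'-1}<R^{t'} .$$
So the maximum of $w$ is at $x_k$, and its minimum is at some $y_j$ with $j\ne k$.

For $j\ne k$, let $\psi_j$ be the linear form $x_k+y_j$, and let $l$ be the third color. On $P_k,P_j,P_l$ this form takes the values $0,4,-8$. On $Q_k,Q_j,Q_l$ it takes the values $2,6,-6$. In particular,
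$$\mu(w)=\min_{j\ne k}\psi_j(z).$$
As $R=100$, a nonzero term of $\psi_j(z)$ whose exponent exceeds those of the other nonzero terms determines the sign. Note also that $\lambda(s')\ne k$.

- If $t=s'$, then $z=R^t\mathbf 1-R^sQ_{\lambda(s)}$. For both $j$ we have $\psi_j(z)\ge2R^t-6R^s>0$.
- If $t<s'$, take $j\notin\{k,\lambda(s')\}$. The leading term is $-6R^{s'}$.
- If $t>s'$ and $\lambda(t)\ne k$, take $j=\lambda(t)$. The leading term is $-4R^t$.
- If $t>s'$ and $\lambda(t)=k$, the term in $R^t$ vanishes and $\lambda(s)\ne k$. For $s<s'$, take $j\notin\{k,\lambda(s')\}$ to get the leading term $-6R^{s'}$. For $s>s'$, take $j=\lambda(s)$ to get $-6R^s$. For $s=s'$, both forms vanish.

This proves the claim.

**Part (b).** Assign each upset to one of the $d$ partial orders that contains it. By Lemma A.1(a), a $d$-dimensional realization supplies such orders. For a path $r<s<t<t'$ in $G$, we have the cyclic triangle
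$$(t,t')\succ(s,t)\succ(r,s)\succ(t,t').$$
By transitivity, its two upsets receive different indices.

Let $I(s,t)\subseteq\{1,\dots,d\}$ be the set of indices of the upsets leaving $(s,t)$. For consecutive edges $(s,t)$ and $(t,t')$, the index of the upset between them lies in $I(t,t')$ but not in $I(s,t)$. So these two sets differ.

Give each vertex $t$ of $G$ the label $\mathcal I(t)=\{I(s,t):s<t,\ st\in E(G)\}$. For every edge $(t,t')$, the set $I(t,t')$ belongs to $\mathcal I(t')$ and not to $\mathcal I(t)$. Thus $\mathcal I$ is a proper coloring of $G$ with at most $2^{2^d}$ colors. ∎
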